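# Horizon-free error bounds for Euclidean MDPs discretized along their runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision process with continuous states is commonly approximated by a finite one whose states are the regions of a partition. The standard error bounds grow with the time horizon or with a mixing time, and for average cost the error need not vanish under refinement. We show that this dependence disappears when the states in a region are weighted by how often true runs visit them. Suppose that within each of $N$ regions the transition probabilities vary by at most $\delta$ in total variation, and the costs, taken in $[0,1]$, by at most $\omega$. Build the finite model from runs of a region-based strategy that start in a uniformly chosen region and stop at the rate of discounting. Then the model gives the normalized discounted cost of this strategy to within $\omega+20\sqrt{\delta\ln 2N}$, at every state and whatever the discount factor. Under Doeblin's condition, which every continuous Euclidean MDP satisfies, one finite model serves for all discount factors, for average cost and for bounded undiscounted cost, with an error linear in $\delta$ and $\omega$. We also compute strategies from such models. Their loss against any competitor is bounded in terms of the competitor's divergence from the sampling strategy, or of its number of action changes, in place of the horizon. A dependence on these quantities is unavoidable.

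## 1 Introduction

Controller synthesis tools such as UPPAAL Stratego learn strategies on a finite partition of a continuous state space [9]. Jaeger and Larsen [10] describe the resulting approximations by means of an *adversary*, which assigns a probability distribution to each region and thereby turns a Euclidean Markov decision process (EMDP) into a finite MDP. For continuous EMDPs and a fixed discount factor they prove that the choice of adversary becomes irrelevant as the partition is refined. For average cost they prove the same under a strong mixing assumption, called smallness. They also give a one-dimensional process with a single action on which natural adversaries remain completely wrong for arbitrarily fine partitions. This refutes a conjecture from [8].

The difficulty is that errors accumulate. If transition probabilities vary by $\delta$ within a region, then each step of the finite model can be wrong with probability $\delta$, and nothing is guaranteed beyond about $1/\delta$ steps. It thus appears that the partition must be refined in proportion to the horizon, unless the system forgets its past quickly.

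In order to obtain a standard Q-learning scenario, [10] replaces the true runs used by the tool with simulations that redraw the state from a fixed distribution at every step. We show that true runs have a valuable property which is lost in this replacement. They define an adversary of their own, and under this adversary the errors do not accumulate. Our contributions are as follows.

- For every EMDP and every region-based strategy, the model defined by the runs of the strategy gives its normalized discounted cost at every state, with an error bound that does not depend on the discount factor (Theorem 1). The number of regions enters only through its logarithm. The bound extends to other region-based strategies, at the price of their divergence from the sampling strategy.
- For every continuous EMDP, small or not, and a fixed region-based strategy, one finite model is accurate for all discount factors at once, for both average costs of [10], and for undiscounted cost when this is bounded (Theorem 2). The bound is explicit, so it tells how fine the partition has to be.
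- We give two methods for computing strategies from these models. The first competes with every strategy whose total divergence from the sampling strategy is small compared to $1/\delta$ (Theorem 3). The second competes with every strategy that changes its action only a few times (Theorem 4). In both cases the competitor may use the exact state and the whole history.

Examples show that the dependence on $\delta$ in Theorems 1–3 cannot be improved, except by a logarithmic factor. They also show that no method on a given partition can compete with all strategies uniformly in the horizon. As in [10], we assume unlimited simulation data. Our bounds concern the discretization error and not the number of samples.

### Related Work

The classical bounds for state aggregation contain the factor $1/(1-\lambda)$, where $\lambda$ is the discount factor [17, 1]. For arbitrary perturbations of a model this factor is necessary [12]. Results for unbounded horizons replace it by a contraction or minorization constant [16, 11, 10]. Recent convergence results for abstractions treat finite-trace specifications [6].

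It is well known that learning on true runs weights the states of a region by their visit frequencies [15, 11]. These weights also occur in the proof of Theorem 3 in [10]. Tsitsiklis and Van Roy [18] bound the resulting mean square error by a horizon-dependent multiple of the best possible error. Such factors are unavoidable in general [2].

The closest work is that of Van Roy [19]. He uses the fact that under invariant weights the signed error has mean zero, and thereby saves a factor $1/(1-\lambda)$ in the performance loss averaged over those weights. We bound the error at each state, including states of very small invariant weight.

For Markov chains, Sarich, Noé and Schütte [14] give $L^2$ bounds that are uniform in time, under assumptions on the dominant eigenfunctions. Entrywise perturbation bounds [13] need no mixing rate, but they require small *relative* errors in all transition probabilities. Continuity in total variation does not provide these.

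Our proofs use the entropy method from the theory of hydrodynamic limits [7], a total variance argument of the kind used in [3], and a discrete level-crossing identity analogous to Tanaka's formula. The soft Bellman equation in Section 4 is standard [5].

## 2 Euclidean MDPs and Partitions

We follow the framework of [10], with costs scaled to $[0,1]$. Background material is collected in Appendix A.

**Definition 1 (EMDP).** An EMDP $\mathcal M=(\mathcal S,Act,T,\mathcal C)$ consists of a compact subset $\mathcal S$ of a Euclidean space, a finite set $Act$ of actions, a Borel transition kernel $T(s,a,\cdot)$ for each action, and a measurable cost function $\mathcal C:\mathcal S\times Act\to[0,1]$.

A *partition* $\mathcal A$ divides $\mathcal S$ into finitely many Borel *regions*, and $[s]$ is the region that contains $s$. Throughout, $\delta>0$ and $\omega\ge0$ are numbers such that
$$d_{tv}(T(s,a,\cdot),T(s',a,\cdot))\le\delta,\qquad |\mathcal C(s,a)-\mathcal C(s',a)|\le\omega$$
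for all $a$ whenever $[s]=[s']$. An EMDP is *continuous* if $T(\cdot,a,\cdot)$ is continuous in total variation and $\mathcal C(\cdot,a)$ is continuous for each $a$. In this case $\delta$ and $\omega$ can be taken to tend to zero with the diameter of the regions.

We identify functions on $\mathcal A$ with functions on $\mathcal S$ that are constant on regions. We write $\|f\|$ for the supremum norm, and $\operatorname{osc}(f)$ for the supremum of $|f(s)-f(s')|$ over pairs with $[s]=[s']$.

A *strategy* $\pi$ may be randomized and depend measurably on the entire history. A *region strategy* $\sigma$ draws its action from a distribution $\sigma(\cdot|[s])$ that depends only on the current region. Its transition kernel is denoted $T_\sigma$. A stationary deterministic strategy becomes a region strategy once each region is split according to the action taken.

The *normalized discounted cost* is
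$$V^\pi_\lambda(s)=(1-\lambda)\,\mathbb E_{s,\pi}\sum_{t\ge0}\lambda^t\,\mathcal C(s_t,a_t)\in[0,1].$$
The *undiscounted cost* $V_u^\pi(s)$ is the expected sum of all costs. The *path-average cost* is the expectation of the limit superior of the time averages of the costs. The *expected-average cost* is the limit superior of their expectations. Where the two agree we write $V^\pi_{avg}(s)$.

**Definition 2 (Adversary, Induced MDP).** An adversary $\alpha$ assigns to each pair $(\nu,a)\in\mathcal A\times Act$ a distribution $\alpha(\nu,a)$ on $\nu$. The induced MDP $\mathcal M^{\mathcal A}_\alpha$ has state space $\mathcal A$ and
$$\hat T(\nu,a,\nu')=\int T(s,a,\nu')\,d\alpha(\nu,a)(s),\qquad \hat{\mathcal C}(\nu,a)=\int\mathcal C(s,a)\,d\alpha(\nu,a)(s).$$

Quantities of the induced MDP carry a hat. The standard estimate, valid for every adversary and region strategy, is $\|\hat V^\sigma_\lambda-V_\lambda^\sigma\|\le\omega+\delta/(1-\lambda)$.

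*Example 1.* This is Example 5 of [10]. Let $\mathcal S=[-\frac12,\frac32]$, with a single action, and let $x^*$ be the point of $[0,1]$ nearest to $x$. The cost at $x$ is $x^*$, and the next state is uniform on $[\frac32x^*-\frac12,\frac32x^*]$. The outer intervals $[-\frac12,0]$ and $[1,\frac32]$ are absorbing and have average costs $0$ and $1$.

Take a partition into left-closed intervals that have $0$ and $1$ as interior points. Under the adversary that selects left endpoints, probability leaks out of the right absorbing interval. The induced average cost is then $0$ everywhere, however fine the partition is.

## 3 Approximations Induced by Runs

Fix an initial distribution $\rho$ on $\mathcal S$ that gives positive probability to each region, and put
$$\ell=\ln\frac{2}{\min_\nu\rho(\nu)}.$$
If all regions are equally likely, then $\ell=\ln(2|\mathcal A|)$. Within each region $\rho$ is arbitrary.

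**Definition 3 (Run Adversary).** For a region strategy $\sigma$ and $\theta\in(0,1)$ let
$$m=\sum_{t\ge0}\theta^t\rho\,T_\sigma^t.$$
The *run adversary* $\alpha_{\sigma,\theta}$ assigns to $(\nu,a)$ the conditional distribution $m(\cdot\,|\nu)$.

Suppose that we simulate independent runs of $\sigma$ from $\rho$, and continue after each transition with probability $\theta$. Then $m$ is the expected number of visits per run. By the law of large numbers, the observed transition frequencies and mean costs converge to $\hat T$ and $\hat{\mathcal C}$, for all pairs with $\sigma(a|\nu)>0$. The induced MDP is therefore obtained by counting. The adversary does not depend on the cost function.

### 3.1 A bound for all EMDPs

We will also use the model for strategies other than $\sigma$. Let $KL$ denote the Kullback–Leibler divergence. The *divergence* of a strategy $\pi$ from $\sigma$ is
$$D^\pi(s)=\mathbb E_{s,\pi}\sum_{t\ge0}\lambda^t\,KL\big(\pi(\cdot\,|s_0a_0\ldots s_t)\,\|\,\sigma(\cdot\,|[s_t])\big).$$
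For a region strategy $\tau$, we write $\hat D^\tau(\nu)$ for the same quantity in the induced MDP.

**Theorem 1.** *Let $\mathcal M$ be any EMDP, let $\sigma,\tau$ be region strategies, and let $\lambda\in(0,1)$ and $\alpha=\alpha_{\sigma,\lambda}$. For $s\in\mathcal S$ put $L=\ell+\hat D^\tau([s])$. Then*
$$|\hat V^\tau_\lambda([s])-V^\tau_\lambda(s)|\le\omega+20\sqrt{\delta L}.\tag{1}$$
*If $\omega=0$ and $\delta L\le1/400$, then the left side is at most $10\sqrt{\delta L}\,\|V_\lambda^\tau\|$.*

All theorems are proved in Appendix B. For $\tau=\sigma$ we have $L=\ell$, and the bound does not involve $\lambda$. For Lipschitz transitions and costs on a cube, a grid of width $h$ with equally likely regions gives an error $O(\sqrt{h\ln(1/h)})$ for every horizon. For other $\tau$, the quantity $\hat D^\tau$ can be computed in the finite model.

The idea of the proof is the following. The induced MDP redraws the state within its region at every step. Under the run adversary this can only decrease entropy relative to $m$. The total information that is destroyed by redrawing, over the entire run, is therefore at most $2L$.

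*Example 2.* The square root in (1) is necessary. Let $J$ be a large integer and $\delta=J^{-2}$. There is one action. The states are the pairs $(x,z)$ with $x\in\mathbb Z/J^2\mathbb Z$ and $z=\pm1$, and the region of a state is given by $x$. In each step a uniform sign $z'$ is drawn. The next state is $(x+z',z')$ with probability $1-\delta$, and $(x+z'+Jz,z')$ with probability $\delta$.

Put $u=2\pi/J^2$, $\lambda=1-u^2$ and $\mathcal C(x,z)=(1+\cos ux)/2$. Let $\rho$ be uniform. It is invariant, so the run adversary is uniform as well. Define
$$\psi=(1-\delta)\cos u+\delta\cos((J+1)u),\qquad\hat\psi=(1-\delta+\delta\cos Ju)\cos u.$$
Start at $x=0$ with a uniform sign. For $t\ge1$, the mean of $\cos ux_t$ is $\hat\psi\psi^{t-1}$ in the EMDP and $\hat\psi^t$ in the induced chain. We have $1-\psi=u^2(1+1/J+O(\delta))$ and $1-\hat\psi=u^2(1+O(\delta))$. The two costs therefore differ by
$$\frac12\Big(\frac12-\frac1{2+1/J}\Big)+O(\delta)=\frac{\sqrt\delta}8+O(\delta),$$
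while $\omega=0$ and $\ell=\ln(2/\delta)$.

### 3.2 One model for all horizons

In Theorem 1 the length of the sampled runs matches the discount factor. Under a classical condition, which does not restrict the speed of mixing, longer runs serve for all shorter horizons and the error is linear in $\delta$.

**Definition 4 (Doeblin Constant).** An EMDP has *Doeblin constant* $\kappa=n/\gamma$, where $n\ge1$ is an integer and $0<\gamma\le1$, if there is a probability measure $\varphi$ on $\mathcal S$ such that
$$\varphi(B)\le1/n\quad\Longrightarrow\quad T(s,a,B)\le1-\gamma\ \text{ for all }s,a.$$

Every continuous EMDP has a Doeblin constant. By compactness there are finitely many distributions, say $k$, such that each $T(s,a,\cdot)$ is within distance $1/3$ of one of them. Their average $\varphi$ satisfies the definition with $n=3k$ and $\gamma=1/3$.

A small EMDP, in which all $T(s,a,\cdot)$ dominate a common measure of mass $q>0$, has Doeblin constant $4/q$. However, $\kappa$ does not bound any mixing time. Every MDP with two states has Doeblin constant $3$, whatever its transition probabilities are.

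Given a Doeblin constant, the adversaries $\alpha_{\sigma,\theta}$ converge in total variation as $\theta\uparrow1$ (Appendix A). We call the limit $\alpha_{\sigma,1}$ the *long-run adversary*. Moreover, the two average costs of $\sigma$ agree.

**Theorem 2.** *Let $\mathcal M$ have Doeblin constant $\kappa$, let $\sigma$ be a region strategy, and let $\alpha=\alpha_{\sigma,\theta}$ with $\theta\in(0,1]$.*

*(a) For all $\lambda\in(0,1)$ with $\lambda\le\theta$,*
$$\|\hat V_\lambda^\sigma-V_\lambda^\sigma\|\le7\kappa\operatorname{osc}(V^\sigma_\lambda)\le7\kappa\big((1-\lambda)\omega+\delta\|V_\lambda^\sigma\|\big).$$

*(b) If $\theta=1$, then $\|\hat V^\sigma_{avg}-V^\sigma_{avg}\|\le7\kappa\delta$.*

*(c) If $\theta=1$ and $V_u^\sigma$ is bounded, then $\|\hat V_u^\sigma-V_u^\sigma\|\le7\kappa(\omega+\delta\|V_u^\sigma\|)$.*

The first inequality has the form of the classical aggregation bound [17], with $\kappa$ in place of $1/(1-\lambda)$. One consequence is that, for a fixed strategy in a continuous EMDP, refinement and horizon can be scheduled independently. Take any refinements whose diameters tend to zero, and any $\theta_k=\lambda_k\uparrow1$. By (a), the induced discounted costs converge to the true average cost.

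*Example 3.* (Example 1 continued). With $\varphi$ uniform, Definition 4 holds for $n=8$ and $\gamma=1/2$. For regions of diameter at most $h$ we can take $\delta=3h$. On every such partition, the long-run adversary gives the average cost of every state to within $336h$.

*Example 4.* The product $\kappa\delta$ cannot be improved. Take one action, regions $\{x_i,x_i'\}$ for $1\le i\le k$, and absorbing states *good* and *bad* in regions of their own. Only *bad* has a cost, equal to $1$. Put $x_{k+1}=good$. State $x_i'$ moves to $x_{i+1}$. State $x_i$ moves to *bad* with probability $\delta$, and otherwise to $x_{i+1}$. The uniform distribution on the $k+1$ possible successor states shows that $\kappa=k+2$ is a Doeblin constant.

Let $\rho(x_i)=0$ and let $\rho(x_i')$ be proportional to $2^i$. Then the long-run adversary gives $x_i$ weight at most $1/2$. For $k\delta\le1/2$, the error in the average cost of $x_1$ is at least $(1-\delta/2)^k-(1-\delta)^k\ge k\delta/4$.

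## 4 Learning in the Induced MDP

An optimal strategy of $\mathcal M_\alpha^{\mathcal A}$ may exploit the errors of the model. The results of Section 3 tell how much it must be charged to make this unprofitable.

### 4.1 Soft Q-values

Let $\alpha=\alpha_{\sigma,\lambda}$ and $b>0$. We replace the minimum in the Bellman equation by a soft minimum:
$$\begin{aligned}\hat Q(\nu,a)&=(1-\lambda)\hat{\mathcal C}(\nu,a)+\lambda\sum_{\nu'}\hat T(\nu,a,\nu')\hat W(\nu'),\\ \hat W(\nu)&=-b\ln\sum_a\sigma(a|\nu)\,e^{-\hat Q(\nu,a)/b}.\end{aligned}\tag{2}$$
These equations define a $\lambda$-contraction, and they use only data that is observed on runs of $\sigma$. Let $\tau_b(a|\nu)$ be proportional to $\sigma(a|\nu)e^{-\hat Q(\nu,a)/b}$.

**Theorem 3.** *For every EMDP, region strategy $\sigma$, $\lambda\in(0,1)$ and $b>0$, and for every strategy $\pi$ and state $s$,*
$$V_\lambda^{\tau_b}(s)\le V_\lambda^\pi(s)+2\omega+3b\,(\ell+D^\pi(s))+\frac{100\,\delta}{b}.\tag{3}$$
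*In particular, let $R\ge0$ and $b=6\sqrt{\delta/(\ell+R)}$. Then $\tau_b$ loses at most $2\omega+35\sqrt{\delta(\ell+R)}$ against every $\pi$ with $D^\pi(s)\le R$.*

Both costs in (3) are true costs in the EMDP. The required precision of the partition is thus determined by how far a good strategy is from the sampling strategy. If $\sigma$ is uniform, then all strategies have divergence at most $\ln|Act|/(1-\lambda)$, and the usual requirement $\delta\ll1-\lambda$ reappears as the worst case.

### 4.2 A fee for changing the action

In stopping and switching problems a good strategy keeps each action for a long time. We then sample each action by its own runs. Let $\alpha(\nu,a)=\alpha_{a,\theta}(\nu,a)$, where $a$ also denotes the constant strategy. We consider two cases:

1. $\mathcal M$ is arbitrary, $\theta=\lambda$, and $\varepsilon=10\sqrt{\delta\ell}$.
2. $\mathcal M$ has Doeblin constant $\kappa$, $\lambda\le\theta\le1$, and $\varepsilon=7\kappa\delta$.

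We charge a fee of $6\varepsilon$ for each change of action:
$$\begin{aligned}q(\nu,a)&=(1-\lambda)\hat{\mathcal C}(\nu,a)+\lambda\sum_{\nu'}\hat T(\nu,a,\nu')\,u(\nu',a),\\ u(\nu,a)&=\min_{a'}\big(6\varepsilon\,\mathbf 1[a'\ne a]+q(\nu,a')\big).\end{aligned}\tag{4}$$
This is the Bellman equation of a finite MDP on $\mathcal A\times Act$. Let $\chi(\nu,a)$ be a minimizer in (4). The strategy $\chi$ plays $a_t=\chi([s_t],a_{t-1})$, with $a_{-1}$ arbitrary. For any strategy $\pi$ define
$$N^\pi_\lambda(s)=\mathbb E_{s,\pi}\sum_{t\ge1}\lambda^t\,\mathbf 1[a_t\ne a_{t-1}].$$

**Theorem 4.** *In either case, if $\varepsilon\le1/2$, then for every strategy $\pi$ and state $s$,*
$$V^\chi_\lambda(s)\le V^\pi_\lambda(s)+2\omega+12\varepsilon\,(1+N^\pi_\lambda(s)).\tag{5}$$
*In case 2 with $\theta=1$, let $\chi$ be a minimizer for a sequence of discount factors tending to $1$. Then (5) also holds for either average cost, with the expected total number $N_1^\pi(s)$ of action changes.*

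Such a $\chi$ exists because there are only finitely many candidates. Any finite set of region strategies can be added to $Act$ as further actions without changing $\delta$, $\omega$ or $\kappa$. The theorem therefore also covers switching between feedback controllers, and then only changes of controller are counted.

### 4.3 What a partition cannot achieve

*Example 5.* Take one region with the two states $z=\pm1$, together with *good* and *bad* as in Example 4. The actions are $\pm1$. From $z$ the process moves with probability $1-\delta$ to a new uniform sign. With probability $\delta$ it moves to *good* if $a=z$, and to *bad* otherwise. Start at a uniform sign, and let $\sigma$ be uniform.

Every strategy that observes only regions, with any amount of memory, has cost $p/2$. Here $p=\lambda\delta/(1-\lambda+\lambda\delta)$, which tends to $1$ as $\lambda\uparrow1$.

Let $R\le1/\delta$ and $\beta=\sqrt{\delta R}$. Consider the strategy that plays $a=z$ with probability $(1+\beta)/2$, and follows $\sigma$ after absorption. Its divergence is at most $\beta^2/\delta=R$, and its cost is $p(1-\beta)/2$. Thus a loss of order $\sqrt{\delta R}$ cannot be avoided in Theorem 3.

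Similarly, let $k\le1/\delta$. The strategy that plays $a=z$ for $k$ steps and then keeps its action makes fewer than $k$ changes. As $\lambda\uparrow1$ it gains $(1-(1-\delta)^k)/2\ge k\delta/4$. Since $\kappa=5$ is a Doeblin constant, case 2 of Theorem 4 is sharp up to a constant factor on this example.

## 5 Conclusion

For a fixed strategy, the growth of the discretization error with the horizon is caused by the choice of adversary. It is absent when the finite model is built from true runs, and no mixing assumption is then needed. For strategy synthesis, the horizon is replaced by a measure of the competing strategy: its divergence from the sampling strategy, or its number of action changes. By Example 5, some such measure has to remain.

We have not studied how many runs are needed. We have also not analyzed schemes that alternate between sampling, improving the strategy by (2), and splitting regions. Theorem 3 bounds the loss in one round of such a scheme.

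## Bibliography

[1] D. Abel, D. E. Hershkowitz, and M. L. Littman. Near optimal behavior via approximate state abstraction. In *ICML*, 2016.

[2] P. Amortila, N. Jiang, and Cs. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. In *ICML*, 2023.

[3] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[4] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[5] R. Fox, A. Pakman, and N. Tishby. Taming the noise in reinforcement learning via soft updates. In *UAI*, 2016.

[6] I. Gracia and M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

[7] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Communications in Mathematical Physics*, 118, 1988.

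[8] M. Jaeger, G. Bacci, G. Bacci, K. G. Larsen, and P. G. Jensen. Approximating Euclidean by imprecise Markov decision processes. In *ISoLA*, 2020.

[9] M. Jaeger, P. G. Jensen, K. G. Larsen, A. Legay, S. Sedwards, and J. H. Taankvist. Teaching Stratego to play ball: Optimal synthesis for continuous space MDPs. In *ATVA*, 2019.

[10] M. Jaeger and K. G. Larsen. Reinforcement learning for discretized Euclidean MDPs.

[11] A. D. Kara and S. Yüksel. Approximations and learning for continuous state and action MDPs under average cost criteria. arXiv:2308.07591.

[12] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. In *Reinforcement Learning Conference*, 2024.

[13] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

[14] M. Sarich, F. Noé, and C. Schütte. On the approximation quality of Markov state models. *Multiscale Modeling and Simulation*, 8, 2010.

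[15] S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *ICML*, 1994.

[16] I. Tkachev and A. Abate. Characterization and computation of infinite-horizon specifications over Markov processes. *Theoretical Computer Science*, 515, 2014.

[17] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

[18] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[19] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31, 2006.

## A Mathematical Background

**Entropy.** For $u,v\ge0$ let $\Phi(u,v)=u\ln(u/v)-u+v$, with $\Phi(0,v)=v$. Then $\Phi\ge0$, and for all real $z$,
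$$uz\le\Phi(u,v)+v(e^z-1).\tag{6}$$
We also use that $e^z\le1+z+z^2$ for $|z|\le1$.

For a distribution $\sigma$ on $Act$, numbers $Q_a$, and $b>0$, the Gibbs variational principle states that
$$-b\ln\sum_a\sigma(a)e^{-Q_a/b}=\min_\tau\Big(\sum_a\tau(a)Q_a+b\,KL(\tau\|\sigma)\Big).\tag{7}$$
The minimum is attained when $\tau(a)$ is proportional to $\sigma(a)e^{-Q_a/b}$.

**Doeblin chains.** Let $P$ be a transition kernel that satisfies the condition of Definition 4. We use two facts from [4, Chapter V, Sections 5 and 6].

- There are an integer $k\ge1$ and a kernel $P_\infty$ such that $\frac1k\sum_{j<k}P^{t+j}(s,\cdot)$ converges to $P_\infty(s,\cdot)$ in total variation, geometrically in $t$ and uniformly in $s$.
- The time averages of a bounded measurable function converge almost surely, from every initial state.

Apply the first fact to $P=T_\sigma$. The measure $m$ of Definition 3 then satisfies $(1-\theta)m\to\rho P_\infty$ in total variation as $\theta\uparrow1$. If $\rho P_\infty(\nu)>0$, it follows that $m(\cdot|\nu)$ converges. If $\rho P_\infty(\nu)=0$, then $0<\sum_t\rho P^t(\nu)<\infty$, and $m(\cdot|\nu)$ converges by monotone convergence. Thus $\alpha_{\sigma,1}$ exists.

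Under a region strategy, or under $\chi$, the pairs $(s_t,a_t)$ form a Markov chain. It satisfies Doeblin's condition with the product of $\varphi$ and the uniform distribution, and with $n|Act|$ in place of $n$. By the second fact and bounded convergence, its two average costs agree and equal $\lim_{\lambda\uparrow1}V_\lambda$. The same is true of finite chains.

For an arbitrary strategy, $\limsup_{\lambda\uparrow1}V^\pi_\lambda$ is at most the expected-average cost, by summation by parts. The latter is at most the path-average cost, by Fatou's lemma.

## B Proofs

Fix a state $s^\circ$ and let $\nu_0=[s^\circ]$. For a run adversary, let $\Pi f(\nu)$ and $\operatorname{Var}_\nu(f)$ be the mean and variance of $f$ under $m(\cdot|\nu)$. For the region strategy $\tau$ under consideration put $K=\lambda T_\tau$.

Let $\mu(\nu)$ be the expected discounted number of visits to $\nu$ in the induced MDP, under $\tau$ and starting at $\nu_0$. It satisfies
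$$\mu(\nu)=\mathbf 1[\nu=\nu_0]+\lambda\sum_{\nu'}\mu(\nu')\hat T_\tau(\nu',\nu).\tag{8}$$
Define
$$g(\nu)=\frac{\mu(\nu)}{m(\nu)},\qquad\Lambda(f)=\sum_\nu\mu(\nu)\,\Pi(f-Kf)(\nu).$$
By (8), $\Lambda(f)=f(\nu_0)$ when $f$ is constant on regions. Moreover,
$$\Lambda(V^\tau_\lambda)=\hat V_\lambda^\tau(\nu_0),\tag{9}$$
because $V_\lambda^\tau-KV_\lambda^\tau$ is $1-\lambda$ times the expected one-step cost of $\tau$.

In Lemmas 1 and 3 we take $\theta=\lambda$, and we assume that $L=\ell+\hat D^\tau(\nu_0)$ is finite.

**Lemma 1.** *If $f$ is bounded, $t>0$ and $t\operatorname{osc}(f)\le1$, then*
$$|\Lambda(f)-\Pi f(\nu_0)|\le\frac{2L}t+t\sum_\nu\mu(\nu)\operatorname{Var}_\nu(f).$$

*Proof.* We decompose $m=\rho+\lambda mT_\sigma$ according to where a visit comes from. For each pair $x=(\nu,a)$ with $\sigma(a|\nu)>0$ put
$$\xi_x=\lambda\,\sigma(a|\nu)\int_\nu T(s,a,\cdot)\,dm(s),\qquad g_x=g(\nu)\frac{\tau(a|\nu)}{\sigma(a|\nu)}.$$
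For one further index $\partial$ put $\xi_\partial=\rho$ and $g_\partial=0$. Then $\sum_x\xi_x=m$.

Let $\beta=\sum_xg_x\xi_x$. Since $L$ is finite, $\mu(\nu)\tau(a|\nu)=0$ for all omitted pairs. Hence $\int f\,d\beta=\sum_\nu\mu(\nu)\Pi Kf(\nu)$. In particular, (8) gives $\beta(\nu)=\mu(\nu)-\mathbf 1[\nu=\nu_0]$.

Consider
$$I=\sum_{x,\nu}\xi_x(\nu)\,\Phi(g_x,g(\nu)).$$
If $g(\nu)=0$, then $\beta(\nu)=0$, and the terms belonging to $\nu$ vanish. We have
$$\sum_x\xi_x(\mathcal S)\,g_x\ln g_x=\lambda\sum_\nu\mu(\nu)\ln g(\nu)+\lambda\hat D^\tau(\nu_0)$$
and
$$\sum_\nu\beta(\nu)\ln g(\nu)=\sum_\nu\mu(\nu)\ln g(\nu)-\ln g(\nu_0).$$
The total masses of $\mu$ and $\beta$ differ by one. Therefore
$$I=1+\ln g(\nu_0)+\lambda\hat D^\tau(\nu_0)-(1-\lambda)\sum_\nu\mu(\nu)\ln g(\nu).$$
The subtracted term is the divergence between the probability vectors $(1-\lambda)\mu$ and $(1-\lambda)m$ on $\mathcal A$, so it is nonnegative.

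The single term $(x,\nu)=(\partial,\nu_0)$ shows that $\rho(\nu_0)g(\nu_0)\le I$. From $\ln y\le y/2+\ln2-1$ we get $1+\ln g(\nu_0)\le\ell+I/2$. It follows that $I\le2L$.

Now put $\tilde f=f-\Pi f$. Then $\Lambda(f)-\Pi f(\nu_0)=\Lambda(\tilde f)=-\int\tilde f\,d\beta$. Apply (6) with $u=g_x$, $v=g(\nu)$ and $z=\pm t\tilde f(s)$. Integrating over $s\in\nu$ with respect to $\xi_x$ and summing gives
$$\pm t\int\tilde f\,d\beta\le I+\sum_\nu\mu(\nu)\,\Pi\big(e^{\pm t\tilde f}-1\big)(\nu)\le2L+t^2\sum_\nu\mu(\nu)\operatorname{Var}_\nu(f),$$
since $|t\tilde f|\le1$ and $\Pi\tilde f=0$. □

**Lemma 2.** *Let $\delta\le1/6$, $0\le f\le1$ and $v=K(f^2)-(Kf)^2$. Then $\operatorname{osc}(Kf)\le\delta$, and $\operatorname{Var}_\nu(Kf)\le3\delta\,\Pi v(\nu)$ for all $\nu$.*

*Proof.* Let $Z$ be the value of $f$ at a $T_\tau$-successor of $s$ with probability $\lambda$, and $0$ otherwise. It has mean $c=Kf(s)$ and variance $v(s)$. Define $Z'$ and $c'$ in the same way for $s'\in[s]$. We can couple the two variables so that the event $E=\{Z\ne Z'\}$ has probability at most $\delta$. This gives $|c-c'|\le\delta$, and also
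$$(1-P(E))(c-c')=\mathbb E[(Z-c)\mathbf 1_E]-\mathbb E[(Z'-c')\mathbf 1_E].$$
By the Cauchy–Schwarz inequality,
$$(c-c')^2\le\frac{2\delta}{(1-\delta)^2}\,(v(s)+v(s'))\le3\delta\,(v(s)+v(s')).$$
Average over independent $s,s'$ drawn from $m(\cdot|\nu)$, and divide by two. □

**Lemma 3.** *Let $0\le f\le1$, $\operatorname{osc}(f)\le\delta$ and $v=K(f^2)-(Kf)^2$. Suppose that $\operatorname{Var}_\nu(f)\le4\delta\,\Pi v(\nu)$ for all $\nu$. Suppose also that $f-Kf\ge-\zeta$ for some $\zeta\ge0$ with $\Pi\zeta\le\Pi v/8$. Then*
$$Y:=\sum_\nu\mu(\nu)\Pi v(\nu)\le2+256\,\delta L,\tag{10}$$
*and for every $p\ge96\delta$,*
$$|\Lambda(f)-f(s^\circ)|\le pL+24\delta/p+\delta.\tag{11}$$

*Proof.* Let $h=2f-f^2$. Then $0\le h\le1$, $\operatorname{osc}(h)\le2\delta$, and $\operatorname{Var}_\nu(h)\le4\operatorname{Var}_\nu(f)\le16\delta\,\Pi v(\nu)$. Furthermore,
$$h-Kh=v+(f-Kf)(2-f-Kf)\ge v-2\zeta.$$
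Lemma 1, applied to $h$ with $t=1/(64\delta)$, gives
$$\tfrac34Y\le\Lambda(h)\le1+128\,\delta L+\tfrac14Y.$$
Since $Y$ is finite, this proves (10).

Next apply Lemma 1 to $f$ with $t=3/p\le1/(32\delta)$. We obtain
$$|\Lambda(f)-\Pi f(\nu_0)|\le\frac{2L}t+4t\delta\,(2+256\,\delta L)\le\frac{3L}t+8t\delta=pL+\frac{24\delta}p.$$
Finally, $|\Pi f(\nu_0)-f(s^\circ)|\le\delta$. □

In the proofs of Theorems 1, 3 and 4 we replace $\mathcal C(s,a)$ by $\hat{\mathcal C}([s],a)$. This leaves the induced MDP unchanged, and it changes the normalized cost of any strategy by at most $\omega$. We may therefore assume $\omega=0$ in those proofs. We then write $r_a=(1-\lambda)\hat{\mathcal C}(\cdot,a)$.

**Proof of Theorem 1:** If $\delta L>1/400$, then (1) is trivial. Otherwise $\delta\le1/6$, because $L\ge\ln2$. If $V^\tau_\lambda=0$, the claim follows from (9).

In the remaining case let $f=V^\tau_\lambda/\|V^\tau_\lambda\|$. The function $f-Kf$ is nonnegative and constant on regions. By Lemma 2, the hypotheses of Lemma 3 hold with $\zeta=0$. Take $p=\sqrt{24\delta/L}$, which is at least $96\delta$. The right side of (11) is
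$$2\sqrt{24\,\delta L}+\delta\le10\sqrt{\delta L},$$
where we used $\delta\le\sqrt{\delta L}/(20\ln2)$. Together with (9), this proves both statements. □

**Proof of Theorem 2:** Here $\tau=\sigma$. We first prove (a) for $\theta<1$.

*A circulation.* For a region $x$ let $\xi_x=\lambda\int_xT_\sigma(s,\cdot)\,dm(s)$. Let $\xi_\partial=m-\lambda mT_\sigma$, which is a nonnegative measure because $\lambda\le\theta$. On $\mathcal A\cup\{\partial\}$ define
$$F(x,y)=\xi_x(y)\ \ (y\in\mathcal A),\qquad F(x,\partial)=(1-\lambda)m(x)\ \ (x\in\mathcal A),\qquad F(\partial,\partial)=0.$$
The inflow and the outflow of a region $x$ both equal $m(x)$, and so they also agree at $\partial$. Consequently
$$\sum_{x,y}F(x,y)h(x)=\sum_{x,y}F(x,y)h(y)\quad\text{for every function }h.\tag{12}$$
With $g(\partial)=0$, equation (8) becomes
$$\sum_xF(x,y)\,(g(y)-g(x))=\mathbf 1[y=\nu_0]\qquad(y\in\mathcal A).\tag{13}$$
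Let $\Gamma=\sum_{x,y}F(x,y)(g(x)-g(y))^+$. By (12), the sum with $(g(y)-g(x))^+$ has the same value.

For bounded $f$ we have
$$\Lambda(f)=\sum_x\sum_{y\in\mathcal A}(g(y)-g(x))\int_yf\,d\xi_x.$$
Write $f=f_0+f_1$, where $f_0$ is the infimum of $f$ on each region, so that $0\le f_1\le\operatorname{osc}(f)$. Then $\Lambda(f_0)=f_0(\nu_0)$ and $|\Lambda(f_1)|\le\Gamma\operatorname{osc}(f)$. Hence
$$|\Lambda(f)-f(s^\circ)|\le(\Gamma+1)\operatorname{osc}(f).\tag{14}$$
We show that $\Gamma+1\le7\kappa$.

*Crossing one level.* For $t\ge0$, sum (13) over all $y$ with $g(y)>t$, and use (12) with $h=(g-t)^+$. This gives
$$\sum_{x,y}F(x,y)\Big((g(x)-t)^+\mathbf 1[g(y)\le t]+(t-g(x))^+\mathbf 1[g(y)>t]\Big)=\mathbf 1[g(\nu_0)>t].$$
All terms are nonnegative. It follows that
$$\begin{aligned}\sum_{x,y}F(x,y)\,(g(x)-t)^+\,\mathbf 1[g(y)\le t]&\le1,\\ \sum_{x,y}F(x,y)\,(t-g(x))^+\,\mathbf 1[g(y)\ge t]&\le1.\end{aligned}\tag{15}$$
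The second inequality is obtained by approaching $t$ from below, and it is trivial for $t=0$.

*Choosing $n$ levels.* Let $t_0=0$ and $t_n=\infty$. For $0<j<n$ let $t_j$ be the least $t\ge0$ with $\varphi(g\le t)\ge j/n$. Each set $\{t_j<g<t_{j+1}\}$ has $\varphi$-measure at most $1/n$.

By Definition 4, a region $x$ in this set sends flow at least $\gamma m(x)$ to points $y$ with $g(y)\le t_j$ or $g(y)\ge t_{j+1}$. Put $d(x)=\min_{j<n}|g(x)-t_j|$. Summing (15) over the levels gives
$$\gamma\sum_{x\in\mathcal A}m(x)\,d(x)\le2n-1.\tag{16}$$

*Bounding $\Gamma$.* Suppose that $g(x)>g(y)$, and choose $j$ with $t_j\le g(y)<t_{j+1}$. If $j=n-1$, then $g(x)-g(y)\le d(x)$. Otherwise let $c_j=(t_j+t_{j+1})/2$. There are two cases.

- If $g(y)>c_j$, then $g(x)-g(y)\le(g(x)-t_{j+1})^++d(y)$.
- If $g(y)\le c_j$, then $g(x)-g(y)\le g(x)-t_j\le2(g(x)-c_j)^++d(x)$. The last step is an equality when $g(x)\le t_{j+1}$. When $g(x)>t_{j+1}$ it holds even without the term $d(x)$.

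Apply the first inequality of (15) at all $t_{j+1}$ and $c_j$ with $j<n-1$. Together with (16) and $d(\partial)=0$, this yields
$$\Gamma\le3(n-1)+2(2n-1)/\gamma\le7\kappa-1.$$

Now (9) and (14) give the first inequality in (a). The second follows from the one-step equation for $V_\lambda^\sigma$. For fixed $\lambda<1$ the induced cost is continuous in $\hat T$ and $\hat{\mathcal C}$, so (a) extends to $\theta=1$.

Letting $\lambda\uparrow1$ in (a) gives (b), by Appendix A. Dividing (a) by $1-\lambda$ and using monotone convergence gives (c). □

**Proof of Theorem 3:** We may assume $100\delta\le b\le1$, since otherwise (3) is trivial. By (2) and (7), $\hat W(\nu_0)$ is the minimum of $\hat V^\tau_\lambda(\nu_0)+b\hat D^\tau(\nu_0)$ over all region strategies $\tau$, and $\tau_b$ attains it.

As in the proof of Theorem 1, Lemma 3 applies to $\tau=\tau_b$ and $f=V_\lambda^{\tau_b}$. With $p=b$ it gives
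$$V_\lambda^{\tau_b}(s^\circ)\le\hat W(\nu_0)+b\ell+24\delta/b+\delta.\tag{17}$$

We next compare $\hat W$ with a soft cost function of the EMDP itself. Let $W:\mathcal S\to[0,1]$ be the solution of
$$Q_a=r_a+\lambda T_aW,\qquad W(s)=-3b\ln\sum_a\sigma(a|[s])\,e^{-Q_a(s)/(3b)}.$$
It exists by the contraction principle. Iterating (7) along a run of $\pi$ shows that
$$W(s^\circ)\le V^\pi_\lambda(s^\circ)+3bD^\pi(s^\circ).\tag{18}$$
Each $Q_a$ has oscillation at most $\delta$, and hence so has $W$.

From now on let $\tau(a|\nu)$ be proportional to $\sigma(a|\nu)e^{-\Pi Q_a(\nu)/(3b)}$. Suppressing the region argument, define
$$\tilde Q_a=Q_a-\Pi Q_a,\qquad y=\Big(\sum_a\tau(a)\tilde Q_a^2\Big)^{1/2},\qquad w=\sum_a\tau(a)\,\Pi Q_a+3b\,KL(\tau\|\sigma),$$
$$\zeta=3b\ln\sum_a\tau(a)e^{-\tilde Q_a/(3b)}+\sum_a\tau(a)\tilde Q_a.$$
Then $y\le\delta$. Jensen's inequality and the bound $e^z\le1+z+z^2$ give $0\le\zeta\le y^2/(3b)$. By (7),
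$$W=w+\sum_a\tau(a)\tilde Q_a-\zeta=\sum_a\tau(a)r_a+KW+3b\,KL(\tau\|\sigma)-\zeta.\tag{19}$$

Let $v=K(W^2)-(KW)^2$, and let $v_a$ be the same expression with $\lambda T_a$ in place of $K$. By Jensen's inequality, $\sum_a\tau(a)v_a\le v$. Applying Lemma 2 to each constant strategy $a$ therefore gives $\Pi(y^2)\le3\delta\,\Pi v$.

The function $w$ is constant on regions, and $|W-w|\le y+y^2/(3b)\le1.01\,y$. Thus
$$\operatorname{Var}_\nu(W)\le4\delta\,\Pi v(\nu),\qquad\Pi\zeta\le(\delta/b)\,\Pi v\le\Pi v/8.$$
Since also $W-KW\ge-\zeta$ by (19), Lemma 3 applies to $f=W$, with $L=\ell+\hat D^\tau(\nu_0)$. Using (19), (10), and (11) with $p=b$, we obtain
$$\begin{aligned}\hat V_\lambda^\tau(\nu_0)+3b\hat D^\tau(\nu_0)&=\Lambda(W)+\sum_\nu\mu(\nu)\Pi\zeta(\nu)\\&\le W(s^\circ)+bL+24\delta/b+\delta+(\delta/b)(2+256\,\delta L)\\&\le W(s^\circ)+2bL+26\delta/b+\delta.\end{aligned}$$
Subtracting $2b\hat D^\tau(\nu_0)$ from both sides gives
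$$\hat W(\nu_0)\le W(s^\circ)+2b\ell+26\delta/b+\delta.$$
This, (17), (18) and $\delta\le\delta/b$ prove (3). The last statement of the theorem follows by substitution. □

**Proof of Theorem 4:** Let $G_a=\sum_t\lambda^tT_a^t$, and let $\hat G_a$ be its counterpart in the induced MDP. Every nonnegative function $z$ on $\mathcal A$ is a multiple of a cost function with $\omega=0$. The second statement of Theorem 1 in case 1, or Theorem 2(a) in case 2, therefore gives
$$\|\hat G_az-G_az\|\le\varepsilon\|G_az\|.\tag{20}$$

Write $u_a=u(\cdot,a)$ and $z_a=q(\cdot,a)-u_a\ge0$. By (4), $u_a=\hat G_a(r_a-z_a)$. Since $u_a\ge0$, we have $0\le\hat G_az_a\le1$. Hence $\|G_az_a\|\le2$, by (20) and $\varepsilon\le1/2$.

Define $U_a=G_a(r_a-z_a)$. Applying (20) to $r_a$ and to $z_a$, we get
$$\|U_a-u_a\|\le3\varepsilon,\qquad U_a=r_a-z_a+\lambda T_aU_a.\tag{21}$$

Let $\nu=[s]$ and $a'=\chi(\nu,a)$. If $a'=a$, then $z_a(\nu)=0$. If $a'\ne a$, then $a'$ minimizes $q(\nu,\cdot)$, so that $z_{a'}(\nu)=0$ and $u_a(\nu)=6\varepsilon+u_{a'}(\nu)$. In both cases (21) gives
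$$U_a(s)\ge U_{a'}(s)=r_{a'}(s)+\lambda T_{a'}U_{a'}(s).$$
Iterating along a run of $\chi$ yields $V_\lambda^\chi\le U_{a_{-1}}$.

For arbitrary $a,a'$ we have $|u_a-u_{a'}|\le6\varepsilon$. By (21),
$$U_a\le12\varepsilon\,\mathbf 1[a'\ne a]+r_{a'}+\lambda T_{a'}U_{a'}.$$
Iterating along a run of $\pi$ yields $U_{a_{-1}}\le V_\lambda^\pi+12\varepsilon(1+N_\lambda^\pi)$. This proves (5).

The statement on average costs follows by letting $\lambda\uparrow1$ along the given sequence, and using the last two paragraphs of Appendix A. □
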